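\documentclass[journal]{IEEEtran}

\usepackage{amsmath, amssymb, amsthm, bm}
\usepackage{algorithm, algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Short Regret Proof for Gossiped and Quantized Online Multi-Kernel Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ortega and Jafarkhani showed that online multi-kernel learning has sub-linear regret when the nodes of a network exchange only quantized messages with their neighbors.
Their proof rests on the convergence theorem for quantized gossip.
This letter gives a short, self-contained proof that needs no consensus estimate: the gossip step contributes a negative square to the usual gradient descent calculation, and this square absorbs the quantization error.
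The resulting bound is stronger and does not involve the spectral gap.
The original statement omits a factor of the gradient bound and a normalization of the losses, and two examples show that it is false without either one.
\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{ensor} networks often have to learn from streaming data over links that carry few bits.
Online Multi-Kernel Learning (OMKL) with random features \cite{Shen2019} suits this setting, since each model is a vector of fixed length.
A quantized version for complete graphs appears in \cite{OMKL}.
In \cite{OJ}, Ortega and Jafarkhani extend it to connected graphs using the hidden-state gossip scheme of \cite{Koloskova2019}.
Their main result, \cite[Thm.~1]{OJ}, is a regret bound.

The proof in \cite{OJ} follows the network average of the models and then pays for the distance from each node to that average.
This distance is the difficult part.
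It is bounded by \cite[Lemma~A.2]{Koloskova2020}, a perturbation argument built on the linear convergence theorem \cite[Thm.~2]{Koloskova2019}.
That theorem, in turn, is proved by tuning two coupled recursions, one for the disagreement and one for the quantization error.
Other analyses of online learning with compressed gossip \cite{Tu, Cao, Yang1, Zhou, Yang2}, including the simplified one in \cite{Zhou}, also go through a consensus estimate.
They study a more demanding regret, in which each model is evaluated on the data of all nodes.

In \cite{OJ}, each model is evaluated on the data of its own node.
This letter takes advantage of that fact by comparing every local model directly with the fixed competitor.
The network average, the two cited results, and the spectral gap all drop out of the proof.
What remains is three elementary inequalities and the estimate $m(g-m) \leq g^2/4$.

The individual ingredients are known.
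The telescoping sum is that of online gradient descent \cite{Zinkevich}.
Gossip is viewed as descent on a quadratic penalty in \cite{Yuan} and, with compression, in \cite{Zhang}.
The hidden state is interpreted as error feedback in \cite{Koloskova2020}.
Bounding such an error by the sizes of the steps is standard \cite{Stich, Karimireddy}, and \cite{EF21} absorbs a compression error into a descent term.
The kernel weights are handled by the textbook argument \cite[Thm.~2.2]{CBL}.
Our contribution is to combine these ideas so that consensus is not needed.

\section{Problem formulation}

We work in the setting of \cite{OJ}, with $J$ nodes, $P$ kernels, and $T$ rounds.
In Round $t$, Node $j$ observes a pair $(\bm{x}_t^j, y_t^j) \in \R^d \times \R$.
Kernel $p$ is represented by a random feature map $z_p : \R^d \to \R^{2D}$, whose entries are $\sin(\bm{v}^\top \bm{x})/\sqrt{D}$ and $\cos(\bm{v}^\top \bm{x})/\sqrt{D}$ for $D$ sampled frequencies $\bm{v}$.
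In particular, $\norm{z_p(\bm{x})} = 1$.

Given a cost $\calC$ and an increasing regularizer $\lambda\Omega$, the loss of a model $f$ is
\begin{equation}
   \calL_t^j(f) = \calC\big(f(\bm{x}_t^j), y_t^j\big) + \lambda \Omega\big(\norm{f}^2\big).
\end{equation}
A single-kernel model $f = \bm{\theta}^\top z_p$ has norm $\norm{\bm{\theta}}$, and we write its loss as $\calL_{p,t}^j(\bm{\theta})$.
Combinations of such models are measured in the direct sum of the $P$ spaces.
Node $j$ holds a parameter $\bm{\theta}_{p,t}^j$ and a weight $w_{p,t}^j > 0$ for each kernel, and predicts with
\begin{equation} \label{eq:mixture}
   \hat f_t^j = \sum_{p=1}^P \bar w_{p,t}^j \, (\bm{\theta}_{p,t}^j)^\top z_p,
   \qquad
   \bar w_{p,t}^j = \frac{w_{p,t}^j}{\sum_{k} w_{k,t}^j}.
\end{equation}

Communication is described by a gossip matrix $\bm{W}' = (w'_{ij})$ supported on the links of the network.
Let $\beta = \norm{\bm{I} - \bm{W}'}_2$.
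The spectral gap $\rho = 1 - \lambda_2(\bm{W}')$, which \cite{OJ} takes to lie in $(0,1]$, will appear only when we compare bounds.
Messages pass through a quantizer $Q$ that uses fresh randomness at each call and satisfies
\begin{equation} \label{eq:Q}
   \Ex \norm{Q(\bm{u}) - \bm{u}}^2 \leq (1-\delta) \norm{\bm{u}}^2, \quad \forall \bm{u} \in \R^{2D},
\end{equation}
for some $\delta \in (0,1]$.
The data and the features are fixed, so all expectations refer to $Q$.
The regret against a parameter $\bm{\theta}$ for Kernel $p$ is
\begin{equation}
   R_p(\bm{\theta}) = \sum_{j=1}^J \sum_{t=1}^T \Big( \Ex\, \calL_t^j(\hat f_t^j) - \calL_{p,t}^j(\bm{\theta}) \Big).
\end{equation}

\section{Algorithm and Regret Analysis}

Algorithm~\ref{alg} is the algorithm of \cite{OJ}, written without its auxiliary variable.
The hidden state $\bm{h}_{p,t}^j$ is the running sum of the messages of Node $j$, so each of its neighbors can keep a copy.

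\begin{algorithm}[htbp]
   \caption{Gossiped and Quantized OMKL \cite{OJ} at Node $j$}
   \label{alg}
   \begin{algorithmic}[1]
      \STATE Set $w_{p,1}^j = 1/P$ and $\bm{\theta}_{p,1}^j = \bm{h}_{p,1}^j = \bm{0}$ for every $p$.
      \FOR{$t = 1, \ldots, T$}
      \STATE Predict with \eqref{eq:mixture}.
      \FOR{$p = 1, \ldots, P$}
      \STATE $\ell_{p,t}^j = \calL_{p,t}^j(\bm{\theta}_{p,t}^j)$ and $\bm{g}_{p,t}^j = \nabla \calL_{p,t}^j(\bm{\theta}_{p,t}^j)$.
      \STATE $w_{p,t+1}^j = w_{p,t}^j \exp(-\eta \ell_{p,t}^j)$.
      \STATE Broadcast $\bm{q}_{p,t}^j = Q(\bm{\theta}_{p,t}^j - \bm{h}_{p,t}^j)$ to the neighbors.
      \STATE $\bm{h}_{p,t+1}^i = \bm{h}_{p,t}^i + \bm{q}_{p,t}^i$ for $i = j$ and all neighbors $i$.
      \STATE $\bm{\theta}_{p,t+1}^j = \bm{\theta}_{p,t}^j - \eta \bm{g}_{p,t}^j + \gamma \sum_i w'_{ij} (\bm{h}_{p,t+1}^i - \bm{h}_{p,t+1}^j)$.
      \ENDFOR
      \ENDFOR
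   \end{algorithmic}
\end{algorithm}

We keep the assumptions of \cite{OJ}, except that we need neither smoothness of the loss nor connectivity of the graph.

\begin{assumption} \label{as:gradient}
   Each $\calL_{p,t}^j$ is differentiable, with $\norm{\nabla \calL_{p,t}^j(\bm{\theta})} \leq L$.
\end{assumption}

\begin{assumption} \label{as:convex}
   Each $\calL_{p,t}^j$ is convex.
\end{assumption}

\begin{assumption} \label{as:gossip}
   The matrix $\bm{W}'$ is symmetric and doubly stochastic.
\end{assumption}

The bound printed in \cite[Thm.~1]{OJ} is
\begin{multline} \label{eq:OJ}
   R_p(\bm{\theta}_p^*) \leq J \frac{\norm{\bm{\theta}_p^*}^2}{2\eta} + \eta \frac{JTL^2}{2} + \eta \frac{JTL\sqrt{12}}{c} \\
   + \frac{J \ln P}{\eta} + \eta JT,
\end{multline}
where $\bm{\theta}_p^*$ is the best parameter in hindsight, $c = \rho^2\delta/82$, and the gossip step size is
\begin{equation} \label{eq:gamma0}
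   \gamma_0 = \frac{\rho^2 \delta}{16\rho + \rho^2 + 4\beta^2 + 2\rho\beta^2 - 8\rho\delta}.
\end{equation}
This statement needs two corrections.
First, the third term should contain $L^2$.
The proof in \cite{OJ} multiplies $L$ by a disagreement bound that is itself proportional to $L$, and one factor is lost in the last step.
Second, the term $\eta JT$ presupposes normalized losses.
In \cite{Shen2019}, where the same term appears, they are assumed to lie in $[-1,1]$.
Section~\ref{sec:examples} shows that \eqref{eq:OJ} fails if either correction is left out.

To avoid adding an assumption, we state our bound in terms of the spread of the kernel losses,
\begin{equation}
   \Delta_t^j = \max_p \ell_{p,t}^j - \min_p \ell_{p,t}^j,
   \quad
   \Delta^2 = \frac{1}{JT} \sum_{j,t} \Ex\big[(\Delta_t^j)^2\big].
\end{equation}
Losses in $[-1,1]$ give $\Delta^2 \leq 4$.

\begin{thm} \label{thm:main}
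   Let Assumptions \ref{as:gradient}--\ref{as:gossip} hold, and let $\eta > 0$ and $\gamma \geq 0$ with $\gamma\beta \leq \delta/4$.
   Then, for every $p$ and every $\bm{\theta} \in \R^{2D}$,
   \begin{multline} \label{eq:main}
      R_p(\bm{\theta}) \leq J \frac{\norm{\bm{\theta}}^2}{2\eta} + \eta \frac{JTL^2}{2} + \eta \frac{JTL^2}{2\delta} \\
      + \frac{J \ln P}{\eta} + \eta \frac{JT\Delta^2}{8}.
   \end{multline}
   In particular, if $\gamma = \gamma_0$ and $\Delta^2 \leq 8$, then \eqref{eq:OJ} holds with $L^2$ in its third term, and it holds exactly as printed whenever $L \leq 568/\rho^2$.
\end{thm}

As in \cite{OJ}, the regret splits into two parts.
Lemma~\ref{lemma:single} treats one kernel and contains the new argument.
Lemma~\ref{lemma:weights} is the classical bound for exponential weights.

\begin{lemma} \label{lemma:single}
   Under the conditions of \eqref{eq:main},
   \begin{equation}
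      \sum_{j,t} \big( \Ex\, \ell_{p,t}^j - \calL_{p,t}^j(\bm{\theta}) \big)
      \leq J \frac{\norm{\bm{\theta}}^2}{2\eta} + \eta \frac{JTL^2}{2} \Big( 1 + \frac{1}{\delta} \Big).
   \end{equation}
\end{lemma}

\begin{proof}
   Let $\bm{X}_t$, $\bm{H}_t$, and $\bm{G}_t$ be the matrices whose $j$-th rows are $\bm{\theta}_{p,t}^j - \bm{\theta}$, $\bm{h}_{p,t+1}^j - \bm{\theta}$, and $\bm{g}_{p,t}^j$, and let $\bm{E}_t = \bm{X}_t - \bm{H}_t$.
   The rows of $\bm{A} = \gamma(\bm{I} - \bm{W}')$ sum to zero, so the shift by $\bm{\theta}$ does not affect the gossip term, and the update reads
   \begin{equation} \label{eq:step}
      \bm{X}_{t+1} = \bm{X}_t - \bm{S}_t, \qquad \bm{S}_t = \eta \bm{G}_t + \bm{A}\bm{H}_t.
   \end{equation}
   A letter without a subscript denotes the whole sequence, with
   \begin{equation*}
      \ip{\bm{U}}{\bm{V}} = \sum_{t=1}^T \Ex \tr(\bm{U}_t^\top \bm{V}_t), \qquad \norm{\bm{U}}^2 = \ip{\bm{U}}{\bm{U}}.
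   \end{equation*}
   All norms below are finite, by \eqref{eq:Q}, Assumption~\ref{as:gradient}, and induction on $t$.
   Put $g = \eta\norm{\bm{G}}$ and $m = \norm{\bm{A}\bm{H}}$, so that $\norm{\bm{S}} \leq g + m$.

   \emph{Descent.}
   Expand $\norm{\bm{X}_t - \bm{S}_t}_F^2$ and sum over $t$.
   The sum telescopes, and $\norm{\bm{X}_1}_F^2 = J\norm{\bm{\theta}}^2$, so
   \begin{equation} \label{eq:descent}
      \ip{\bm{S}}{\bm{X}} \leq \tfrac{1}{2} J \norm{\bm{\theta}}^2 + \tfrac{1}{2}(g+m)^2.
   \end{equation}

   \emph{Gossip.}
   The matrix $\bm{A}$ is symmetric with eigenvalues in $[0, \delta/4]$, so $\bm{A} \succeq \frac{4}{\delta}\bm{A}^2$.
   Together with Cauchy--Schwarz, this gives
   \begin{equation} \label{eq:gossip}
      \ip{\bm{A}\bm{H}}{\bm{X}} = \ip{\bm{A}\bm{H}}{\bm{H} + \bm{E}} \geq \tfrac{4}{\delta} m^2 - m \norm{\bm{E}}.
   \end{equation}

   \emph{Quantization.}
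   In Round $t+1$, the inputs of the quantizer are the rows of $\bm{X}_{t+1} - \bm{H}_t = \bm{E}_t - \bm{S}_t$, and its errors are the rows of $\bm{E}_{t+1}$.
   In Round 1 the inputs are zero, so $\bm{E}_1 = \bm{0}$.
   Summing \eqref{eq:Q} over nodes and rounds gives $\norm{\bm{E}} \leq \sqrt{1-\delta}\, \norm{\bm{E} - \bm{S}} \leq (1 - \frac{\delta}{2})(\norm{\bm{E}} + g + m)$, that is,
   \begin{equation} \label{eq:quant}
      \norm{\bm{E}} \leq \big( \tfrac{2}{\delta} - 1 \big)(g+m).
   \end{equation}

   Now subtract \eqref{eq:gossip} from \eqref{eq:descent} and insert \eqref{eq:quant}:
   \begin{align*}
      \eta \ip{\bm{G}}{\bm{X}} &- \tfrac{1}{2} J \norm{\bm{\theta}}^2 \\
      &\leq \tfrac{1}{2}(g+m)^2 + \big( \tfrac{2}{\delta} - 1 \big) m (g+m) - \tfrac{4}{\delta} m^2 \\
      &= \tfrac{1}{2}(g^2 - m^2) + \tfrac{2}{\delta}\, m (g-m) \\
      &\leq \tfrac{1}{2} \big( 1 + \tfrac{1}{\delta} \big) g^2.
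   \end{align*}
   By Assumption~\ref{as:convex}, the left side of the lemma is at most $\ip{\bm{G}}{\bm{X}}$.
   By Assumption~\ref{as:gradient}, $g^2 \leq \eta^2 JTL^2$.
   Dividing by $\eta$ finishes the proof.
\end{proof}

\begin{lemma} \label{lemma:weights}
   For every Node $j$ and Kernel $p$, and every realization of the quantizer,
   \begin{equation}
      \sum_{t=1}^T \Big( \sum_{k=1}^P \bar w_{k,t}^j \ell_{k,t}^j - \ell_{p,t}^j \Big) \leq \frac{\ln P}{\eta} + \frac{\eta}{8} \sum_{t=1}^T (\Delta_t^j)^2.
   \end{equation}
\end{lemma}

\begin{proof}
   Hoeffding's lemma \cite[Lemma~A.1]{CBL} states that $\ln \Ex\, e^{sY} \leq s\, \Ex Y + s^2 (b-a)^2/8$ for a random variable $Y \in [a,b]$ and any real $s$.
   Drop the index $j$ and let $Z_t = \sum_k w_{k,t}$.
   Then
   \begin{equation*}
      \ln \frac{Z_{t+1}}{Z_t} = \ln \sum_k \bar w_{k,t} e^{-\eta \ell_{k,t}} \leq -\eta \sum_k \bar w_{k,t} \ell_{k,t} + \frac{\eta^2 \Delta_t^2}{8}.
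   \end{equation*}
   Sum over $t$, and use $Z_1 = 1$ and $Z_{T+1} \geq w_{p,T+1} = \frac{1}{P} \exp(-\eta \sum_t \ell_{p,t})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
   As in \cite{OJ}, convexity gives\footnote{For completeness, this follows from the triangle inequality once $\calC(\cdot, y_t^j)$ and the increasing function $\varphi(r) = \lambda\Omega(r^2)$, $r \geq 0$, are known to be convex.
   Let $\bm{u}$ be a unit vector orthogonal to $\bm{z} = z_p(\bm{x}_t^j)$, so that $\calL_{p,t}^j(s\bm{z} + r\bm{u}) = \calC(s, y_t^j) + \varphi(\sqrt{s^2+r^2})$.
   Taking $s = 0$ shows that $\varphi$ is convex and $L$-Lipschitz.
   Subtracting $\varphi(r)$ and letting $r \to \infty$ shows that $\calC(\cdot, y_t^j)$ is a limit of convex functions.}
   \begin{equation}
      \calL_t^j(\hat f_t^j) \leq \sum_{k=1}^P \bar w_{k,t}^j \ell_{k,t}^j.
   \end{equation}
   Summing Lemma~\ref{lemma:weights} over $j$, taking expectations, and adding Lemma~\ref{lemma:single} yields \eqref{eq:main}.

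   The denominator in \eqref{eq:gamma0} is at least $\rho^2 + 4\beta^2 \geq 4\rho\beta$, so $\gamma_0 \beta \leq \rho\delta/4 \leq \delta/4$ and \eqref{eq:main} applies.
   The last two claims follow from
   \begin{equation*}
      \frac{\sqrt{12}}{c} = \frac{164\sqrt{12}}{\rho^2} \cdot \frac{1}{2\delta} \geq \frac{568}{\rho^2} \cdot \frac{1}{2\delta}. \qedhere
   \end{equation*}
\end{proof}

\section{Examples and conclusions} \label{sec:examples}

The following examples play no part in the proof.
They show that both corrections to \eqref{eq:OJ} are necessary.
In each, we take $J = 2$, all $w'_{ij} = 1/2$, and $Q$ equal to the identity, so that $\rho = \beta = \delta = 1$ and $\gamma = \gamma_0 = 1/15$.
The cost is $\calC(u,y) = yu$.
The labels attached to each input sum to zero, so every fixed model has total cost zero and $\bm{\theta}_p^* = \bm{0}$ is optimal.
We compute without a regularizer.
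By continuity, the violations persist with the smooth convex regularizer $\lambda\sqrt{1 + \norm{\bm{\theta}}^2}$ for small $\lambda > 0$.

\emph{The factor $L$.}
Let $P = 1$ and $T = 4$, let all inputs be equal, and let $y_t^1 = -y_t^2 = (-1)^t L$.
The two nodes predict $a_t$ and $-a_t$, where $a_1 = 0$ and $a_{t+1} = (1-\gamma) a_t - \eta y_t^1$.
The four losses of each node are therefore $\eta L^2$ times $0$, $1$, $\gamma$, and $1 - \gamma + \gamma^2$.
The regret is $4\eta L^2 + 2\eta L^2/225$, whereas the right side of \eqref{eq:OJ} is $4\eta L^2 + 8\eta(82\sqrt{12}\,L + 1)$.
For $L = 10^6$ and $\eta = 10^{-13}$, the regret is the larger of the two, although all incurred losses lie in $[0,1]$.

\emph{The normalization.}
Let $P = 2$ and $d = D = L = 1$, with frequencies $2\pi$ and $\pi$, so that $z_1(0) = z_1(1) = z_2(0) = -z_2(1)$.
Both nodes receive the same $T = 4n$ samples $(x,y)$, so the gossip term vanishes.
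The samples are $n$ copies of $(0,-1)$, then $n$ copies of the pair $(1,1), (1,-1)$, and then $n$ copies of $(0,1)$.

After the first phase, the weights are equal and both parameters are $a z_1(0)$, where $a = n\eta$.
In the two rounds of each pair, the kernel losses are $(a, -a)$ and $(\eta - a, \eta + a)$.
The combined model loses $0$ and $\eta + a\tanh(\eta a)$, after which the parameters and normalized weights are restored.
The first and last phases together cost $n\eta$ per node.
Hence the regret is at least $2n^2 \eta \tanh(n\eta^2)$.
For fixed $\eta$ this grows quadratically in $T$, while the right side of \eqref{eq:OJ} grows linearly.

In conclusion, the regret guarantee of \cite{OJ} does not depend on how quickly the nodes reach agreement.
For normalized losses and fixed $L$, $P$, and $\norm{\bm{\theta}}$, choosing $\eta = \sqrt{\delta/T}$ in Theorem~\ref{thm:main} gives regret $O(J\sqrt{T/\delta})$ on every topology.
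Since $\beta \leq 2$, any $\gamma \in [0, \delta/8]$ is admissible, so the gossip step size can be chosen without knowing the graph.
This range includes the value $\gamma = 0.009$ used with $\delta = 9/49$ in the experiments of \cite{OJ}.

\begin{thebibliography}{17}

\bibitem{Shen2019}
Y.~Shen, T.~Chen, and G.~B. Giannakis, ``Random feature-based online multi-kernel learning in environments with unknown dynamics,'' \emph{J. Mach. Learn. Res.}, vol.~20, 2019, arXiv:1712.09983.

\bibitem{OMKL}
Y.~Shen, S.~Karimi-Bidhendi, and H.~Jafarkhani, ``Distributed and quantized online multi-kernel learning,'' \emph{IEEE Trans. Signal Process.}, vol.~69, 2021.

\bibitem{OJ}
T.~Ortega and H.~Jafarkhani, ``Gossiped and quantized online multi-kernel learning,'' \emph{IEEE Signal Process. Lett.}, 2023, doi:10.1109/LSP.2023.3268988, arXiv:2301.09848.

\bibitem{Koloskova2019}
A.~Koloskova, S.~U. Stich, and M.~Jaggi, ``Decentralized stochastic optimization and gossip algorithms with compressed communication,'' in \emph{Proc. ICML}, 2019, arXiv:1902.00340.

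\bibitem{Koloskova2020}
A.~Koloskova, T.~Lin, S.~U. Stich, and M.~Jaggi, ``Decentralized deep learning with arbitrary communication compression,'' in \emph{Proc. ICLR}, 2020, arXiv:1907.09356.

\bibitem{Tu}
Z.~Tu, X.~Wang, Y.~Hong, L.~Wang, D.~Yuan, and G.~Shi, ``Distributed online convex optimization with compressed communication,'' in \emph{Proc. NeurIPS}, 2022.

\bibitem{Cao}
X.~Cao and T.~Ba\c{s}ar, ``Decentralized online convex optimization with compressed communications,'' \emph{Automatica}, vol.~156, art.~111186, 2023.

\bibitem{Yang1}
S.~Yang, W.~Yang, W.~Jiang, and L.~Zhang, ``Distributed online convex optimization with efficient communication: Improved algorithm and lower bounds,'' arXiv:2601.04907, 2026.

\bibitem{Zhou}
H.~Zhou, X.~Wang, C.~Yao, M.~Song, and Y.~Wan, ``Revisiting decentralized online convex optimization with compressed communication,'' arXiv:2607.01665, 2026.

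\bibitem{Yang2}
S.~Yang, W.~Yang, W.~Jiang, Y.~Wan, and L.~Zhang, ``Optimal regret for communication-efficient decentralized online learning,'' arXiv:2610.38334, 2026.

\bibitem{Zinkevich}
M.~Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. ICML}, 2003.

\bibitem{Yuan}
K.~Yuan, Q.~Ling, and W.~Yin, ``On the convergence of decentralized gradient descent,'' \emph{SIAM J. Optim.}, vol.~26, no.~3, 2016.

\bibitem{Zhang}
X.~Zhang, J.~Liu, Z.~Zhu, and E.~S. Bentley, ``Compressed distributed gradient descent: Communication-efficient consensus over networks,'' in \emph{Proc. IEEE INFOCOM}, 2019, arXiv:1812.04048.

\bibitem{Stich}
S.~U. Stich, J.-B. Cordonnier, and M.~Jaggi, ``Sparsified SGD with memory,'' in \emph{Proc. NeurIPS}, 2018.

\bibitem{Karimireddy}
S.~P. Karimireddy, Q.~Rebjock, S.~U. Stich, and M.~Jaggi, ``Error feedback fixes SignSGD and other gradient compression schemes,'' in \emph{Proc. ICML}, 2019.

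\bibitem{EF21}
P.~Richt\'arik, I.~Sokolov, and I.~Fatkhullin, ``EF21: A new, simpler, theoretically better, and practically faster error feedback,'' in \emph{Proc. NeurIPS}, 2021.

\bibitem{CBL}
N.~Cesa-Bianchi and G.~Lugosi, \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\end{thebibliography}

\end{document}
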